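# Limits of KL-Dissipative Feedback for Distribution Control of Stochastic Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common periodic input can hold a population of noisy oscillators near a prescribed phase density. Ito, Kume, and Ishii added a feedback term whose sign is chosen to dissipate the Kullback–Leibler divergence from the periodic steady state, and they observed faster convergence in simulations. We bound what any such feedback can gain. We assume a scalar input, smooth coefficients, nondegenerate noise of intensity $D$, and a phase sensitivity function with at least one zero, all its zeros being of finite order. We prove that after a time polynomial in $1/D$ and $1/\varepsilon$, switching the feedback off changes the density by a factor between $e^{-\varepsilon}$ and $e^{\varepsilon}$, at every phase and at all later times. This holds uniformly over gains, initial densities, and periodic waveforms of bounded amplitude. Hence, up to a small change of tolerance, feedback shortens the worst-case settling time by at most an additive polynomial. For an explicit family of clustered targets, every feedback in the class needs exponential time in the worst case, whereas pausing the input once gives polynomial time.

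## I. Introduction

Populations of oscillators, such as neurons under electrical stimulation, often receive a single common input. Their phase density then obeys a Fokker–Planck equation with a scalar control. Both feedback [2], [3] and periodic feedforward inputs [4] have been used to shape this density.

Ito, Kume, and Ishii [1] combined the two approaches. A periodic input creates a periodic steady state $\rho_{\rm FF}$ near the target. A feedback term is then added, subject to a sign condition under which it can only lower the Kullback–Leibler (KL) divergence from $\rho_{\rm FF}$. Their Theorem 4 gives exponential convergence for every feedback satisfying this condition, but the guaranteed rate is the same as without feedback. Acceleration is shown numerically, and it improves with the gain.

Acceleration matters most for targets with well-separated clusters, because noise corrects the cluster masses very slowly. Since the sign condition puts no limit on the gain, one might hope to remove this slow phase by a sufficiently strong feedback. We show that this is impossible.

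*Contributions:* We work under Assumption 1 below, whose main requirements are nondegenerate noise and a phase sensitivity function that has zeros, all of finite order.

1) Every feedback satisfying the sign condition becomes irrelevant after a polynomial time (Theorem 1). We use no averaging, linearization, or reversibility, and we assume nothing about the shape of $\rho_{\rm FF}$. Bounds on the achievable worst-case settling time and exponential rate follow (Corollaries 1 and 2).

2) We construct clustered targets for which the best worst-case settling time in this class is $(M/m)^{1+o(1)}$, where $M$ and $m$ are the maximum and minimum of $\rho_{\rm FF}$ (Theorem 2). Thus the factor $(m/M)^2$ in the rate of [1] can be improved to $m/M$, and to no smaller power. On the same example, an open-loop input that violates the sign condition is exponentially faster.

*Related work:* The feedback of [1] is a damping control in the sense of Jurdjevic and Quinn [5], and its signal is the mean of a Stein operator. Wenliang and Kanagawa [6] showed that such signals barely detect the masses of separated clusters. It is also known that the time-averaged Fisher information becomes small long before a diffusion mixes [7], and we use this observation. However, a small signal can be offset by a large gain, so these facts do not give a gain-independent bound.

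Exponential slowness is known for particular dynamics, including tempered Langevin diffusions [8] and KL gradient flows [9]. In the other direction, Fokker–Planck equations can be accelerated by Riccati feedback with a designed actuator [10] or by a mixing drift [11]. Those constructions lie outside the class studied here. To our knowledge, no earlier lower bound covers all feedback laws allowed in [1]. Techniques borrowed from elsewhere are credited where they are used.

*Organization:* Section II describes the model. Section III presents the general limitation, Section IV gives the example, and Section V concludes. The longer proofs are in the appendices.

*Notations:* Let $\mathcal S^1=\mathbb R/2\pi\mathbb Z$. A prime denotes a spatial derivative. Integrals without limits and the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ are over the circle. For densities $\rho,\sigma$, put
$$D_{\rm KL}(\rho\|\sigma)=\int\rho\log\frac\rho\sigma,\qquad \mathcal I(\rho\|\sigma)=\int\rho\Big|\Big(\log\frac\rho\sigma\Big)'\Big|^2 .$$
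We use Pinsker's inequality $\|\rho-\sigma\|_1^2\le2D_{\rm KL}(\rho\|\sigma)$.

## II. Oscillator Model and the Existing Feedback Method

### A. Oscillator Model

As in [1], the phase density satisfies
$$\partial_t\rho=-\partial_\theta\big[(\omega+Z(\theta)u(t))\rho\big]+D\,\partial_\theta^2\big[Z_w^2(\theta)\rho\big],\qquad u=u_{\rm FF}+u_{\rm FB},\tag{1}$$
with an arbitrary initial probability density $\rho_0$. Let $\omega>0$ and $T_0=2\pi/\omega$.

**Assumption 1.** The functions $Z,Z_w$ belong to $C^\infty(\mathcal S^1)$, and $Z_w^2>0$. The function $Z$ has at least one zero, and each zero has finite order. The input $u_{\rm FF}$ is continuous and $T_0$-periodic with $|u_{\rm FF}|\le U$, and $0<D\le1$. ♢

For instance, any real-analytic $Z$ that changes sign is allowed. Constants $C,q$ depend only on $\omega,Z,Z_w,U$. In particular, the waveform $u_{\rm FF}$ may vary with $D$.

All inputs are measurable and locally bounded. By standard parabolic theory, for $t>0$ the solution is positive and smooth in space, and it and its spatial derivatives are locally Lipschitz in time. Let $\rho_{\rm FF}$ be the unique $T_0$-periodic probability solution for $u_{\rm FB}\equiv0$. This is the surrogate target of [1].

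### B. Existing Feedback Method and Its Issue

Define
$$H(t)=D_{\rm KL}(\rho\|\rho_{\rm FF}),\qquad y(t)=\int\frac{\rho}{\rho_{\rm FF}}\,\partial_\theta[Z\rho_{\rm FF}]\,d\theta .$$
The feedback contributes $-u_{\rm FB}\,y$ to $dH/dt$.

**Definition 1.** An input $u_{\rm FB}$ is *admissible* for $\rho_0$ if the resulting solution satisfies
$$u_{\rm FB}(t)\,y(t)\ge0\quad\text{for almost every }t.\tag{2}$$
♢

This is the sign condition of [1, Theorem 4]. It covers the law $u_{\rm FB}=ky$ with any gain $k>0$, and the variants in [1] for saturation and measurement errors. It also covers time-varying gains and inputs optimized offline for a known $\rho_0$.

For $u_{\rm FB}=ky$, integrating $dH/dt$ gives $\int_0^\infty u_{\rm FB}^2\,dt\le kH(0)$. This bound is lost as $k\to\infty$, so a different argument is needed.

### C. Normalized Equation

For the proofs, we use the coordinate $x=c\int_0^\theta|Z_w|^{-1}d\vartheta$, where $c$ makes the total length one, and we measure time in periods. With $v=u_{\rm FB}$, Itô's formula turns (1) into
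$$\partial_t\rho=\mathcal L_v\rho:=D\rho''-[(b+vZ)\rho]'\qquad\text{on }\mathbb R/\mathbb Z.\tag{3}$$
Here $D$ has been multiplied by a fixed constant and $Z$ by a fixed smooth positive function. The drift $b$ is $1$-periodic in time, and $\sup_t\|b(t)\|_{C^3}\le C$. Density ratios, $L^1$ distances, KL divergences, and condition (2) are unchanged.

We write $\Lambda$ for a quantity of the form $CD^{-q}\ge1$ that may increase from line to line. Indexed quantities $\Lambda_0,\Lambda_1,\dots$ have the same form but stay fixed. A solution with $v\equiv0$ is called *free*. Put
$$p=\rho_{\rm FF},\qquad w=\log p,\qquad J=\rho\Big(\log\frac\rho p\Big)'=\rho'-w'\rho,\qquad a=\|J\|_1 .$$
Then $y=-\int ZJ$ and $a^2\le\mathcal I(\rho\|p)$. For a free solution $\sigma$, the corresponding quantities are denoted by $J_\sigma$ and $a_\sigma$. Integration by parts gives
$$\frac{d}{dt}D_{\rm KL}(\rho\|\sigma)=-D\,\mathcal I(\rho\|\sigma)+v\int Z\rho\Big(\log\frac\rho\sigma\Big)' .\tag{4}$$
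Taking $\sigma=p$ shows that $\dot H\le-Da^2$ for admissible inputs.

The following regularity estimate is proved in Appendix A.

**Lemma 1.** Let $I$ be a time interval of length $1/2$ with $\int_I|v|\,dt\le2$. A positive solution $g$ of (3) on $I$ satisfies $\|(\log g)'\|_\infty\le C/D$ at the right endpoint. A positive solution of the backward equation
$$\partial_th+Dh''+(b+vZ)h'=0\tag{5}$$
satisfies the same bound at the left endpoint. Moreover, $\|w'\|_\infty\le C/D$ and $\|w''\|_\infty\le C/D^2$ at all times. ♢

A continuous density on $\mathbb R/\mathbb Z$ equals one somewhere. Hence $|w|\le\Lambda$, and every free probability solution satisfies $|\log(\sigma/p)|\le\Lambda$ after one period.

## III. Limitation of Population-Level Feedback

### A. Feedback Becomes Irrelevant in Polynomial Time

Let $\rho^{[s]}$ be the solution obtained by using the feedback until time $s$ and only $u_{\rm FF}$ afterwards. The following is our main result.

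**Theorem 1.** Suppose that Assumption 1 holds. There are constants $C,q$, depending only on $\omega,Z,Z_w,U$, with the following property. For $\varepsilon\in(0,1]$, let
$$t_\varepsilon=T_0\big\lceil CD^{-q}\varepsilon^{-18}\big\rceil .$$
Then, for every initial density and every admissible feedback,
$$e^{-\varepsilon}\le\frac{\rho(t,\theta)}{\rho^{[s]}(t,\theta)}\le e^{\varepsilon}\qquad\text{for all }t\ge s\ge t_\varepsilon,\ \theta\in\mathcal S^1.\tag{6}$$
♢

The time $t_\varepsilon$ involves neither the gain nor the mixing time. The population may still be far from $\rho_{\rm FF}$ at that time, and (6) covers all of its remaining evolution.

The proof rests on three estimates for (3), established in Appendices B–D. The first says that the sign condition alone limits the size of the input.

**Proposition 1.** There is $\Lambda_1$ such that the following holds. Let $v$ be admissible, let $1\le t\le t'\le t+1$, and put $A=(\int_{t-1}^{t'}a^2\,dr)^{1/2}$. If $A\le1/\Lambda_1$, then
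$$\sup_{[t,t']}a+\int_t^{t'}|v|\,dr\le\Lambda_1A.\tag{7}$$
For free solutions, (7) holds without the restriction on $A$. ♢

The second bounds the effect of an input over a horizon of any length. Define
$$\|v\|_{s,t}=\Bigg(\sum_{j\in\mathbb Z}\Big(\int_{[j,j+1]\cap[s,t]}|v|\,dr\Big)^2\Bigg)^{1/2}.$$

**Proposition 2.** Let $1\le s\le t$, and let $v$ be any input with $\|v\|_{s-1,t}\le1$. Then
$$\Big\|\log\frac{\rho(t)}{\rho^{[s]}(t)}\Big\|_\infty\le\Lambda\|v\|_{s,t}.$$
♢

The third concerns free solutions and does not involve the spectral gap.

**Proposition 3.** Every free probability solution $\sigma$ started at time $0$ satisfies
$$\int_1^\infty a_\sigma^{3/2}\,dt\le\Lambda,\qquad a_\sigma(t)\le\Lambda t^{-1/4}\quad(t\ge3).\tag{8}$$
Consequently, $\int_L^\infty a_\sigma^2\,dt\le\Lambda L^{-1/8}$ for $L\ge3$. ♢

**Remark 1.** The last statement would be false with $\mathcal I(\sigma\|p)$ in place of $a_\sigma^2$. By (4), that integral equals $D^{-1}D_{\rm KL}(\sigma(L)\|p(L))$, which need not be small before the population mixes. The exponent $3/2<2$ in (8) is therefore essential. ♢

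*Proof sketch of Theorem 1.* Since $H$ can decrease only by a bounded amount, there is an early, long interval on which $a$ is small. We compare $\rho$ with the free solution $\sigma$ that starts from $\rho$ in this interval. By (2) and (4), the feedback can increase $D_{\rm KL}(\rho\|\sigma)$ only at a rate of order $|v|a_\sigma$. Proposition 3 makes $a_\sigma$ small in $L^2$ over the whole future. Propositions 1 and 2 then close a bootstrap showing that the total remaining input is small. The complete proof is in Appendix E.

### B. Settling Time and Exponential Rate

Let $\tau_\eta(\rho_0,u_{\rm FB})$ be the first time at which $\|\rho-\rho_{\rm FF}\|_1\le\eta$. Define
$$T_{\rm FF}(\eta)=\sup_{\rho_0}\tau_\eta(\rho_0,0),\qquad T_{\rm FB}(\eta)=\sup_{\rho_0}\ \inf_{u_{\rm FB}\text{ admissible}}\tau_\eta(\rho_0,u_{\rm FB}).$$
In $T_{\rm FB}$, the feedback is optimized separately for each initial density.

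**Corollary 1.** Under Assumption 1, for $\eta>0$ and $\varepsilon\in(0,1]$,
$$T_{\rm FF}(\eta+2\varepsilon)-t_\varepsilon\le T_{\rm FB}(\eta)\le T_{\rm FF}(\eta).$$
♢

*Proof.* The upper bound holds because zero feedback is admissible. For the lower bound, let $\sigma$ be any free probability solution and take $\rho_0=\sigma(t_\varepsilon)$. Since $t_\varepsilon$ is a multiple of $T_0$, an admissible input for $\rho_0$, preceded by zero feedback on $[0,t_\varepsilon]$, is admissible for $\sigma(0)$. Theorem 1 therefore gives
$$\|\rho(t)-\sigma(t_\varepsilon+t)\|_1\le e^\varepsilon-1\le2\varepsilon\qquad(t\ge0).\tag{9}$$
Thus $\tau_{\eta+2\varepsilon}(\sigma(0),0)\le t_\varepsilon+T_{\rm FB}(\eta)$. ∎

Next, define the feedforward rate $\gamma_{\rm FF}$ by letting $e^{-\gamma_{\rm FF}T_0}$ be the spectral radius of the free period map on mean-zero functions in $L^1$.

**Corollary 2.** Under Assumption 1, there are constants $C,q$ such that the following holds whenever $\gamma_{\rm FF}\le D^q/C$. Let $K\ge1$, and suppose that for each $\rho_0$ some admissible feedback achieves $H(t)\le Ke^{-2\gamma t}H(0)$ for all $t\ge0$. Then
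$$\gamma\le\gamma_{\rm FF}\Big(1+\frac{C\log(2K/D)}{\log(1/\gamma_{\rm FF})}\Big).$$
♢

*Proof.* Use normalized time, and write $\gamma_0$ for the feedforward rate. Set
$$\varepsilon=\gamma_0^{1/36},\qquad t=\Big\lfloor\frac{\log(1/\gamma_0)}{72\gamma_0}\Big\rfloor,\qquad N=t_\varepsilon+t.$$
Then $e^{-\gamma_0t}\ge\sqrt\varepsilon$. For suitable $C,q$, the hypothesis makes $\varepsilon$ small and gives $\gamma_0t_\varepsilon\le1$.

The $N$th power of the period map has norm at least $e^{-\gamma_0N}$ on mean-zero functions. Each such function of unit norm is half the difference of two densities. Hence some free solution satisfies $\|\sigma(N)-p(N)\|_1\ge\frac12e^{-\gamma_0N}$. Take $\rho_0=\sigma(t_\varepsilon)$, for which $H(0)\le\Lambda$. By Pinsker's inequality and (9),
$$\sqrt{2K\Lambda}\,e^{-\gamma t}\ge\tfrac1{2e}e^{-\gamma_0t}-2\varepsilon\ge\tfrac1{10}e^{-\gamma_0t}.$$
Taking logarithms proves the claim. ∎

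In particular, if $1/\gamma_{\rm FF}$ is superpolynomial in $1/D$ and $K$ is polynomial, then $\gamma\le(1+o(1))\gamma_{\rm FF}$ as $D\to0$.

**Remark 2.** Theorem 1 does not restrict the feedback before $t_\varepsilon$. During that time it may help particular initial densities, for example by influencing how mass is first divided among clusters. The exponents are not optimized. There is no conflict with the simulation in [1], which uses a moderately peaked target and a noise sensitivity with zeros. ♢

## IV. Example

We now show that the obstruction occurs for the feedforward design of [1] itself, and that the sign condition causes it.

Let $Z_w\equiv1$. Let $Z$ be as in Assumption 1, with Fourier coefficient $z_n\ne0$ for some fixed $n\ge2$. For a large parameter $\beta$, take
$$\rho_{f,0}(\theta)\propto e^{\beta\cos n\theta},\qquad D=\beta^{-12},\qquad u_{\rm FF}(t)=D\beta n\,{\rm Re}\Big(\frac{{\rm i}\,e^{-{\rm i}n\omega t}}{z_n}\Big).\tag{10}$$
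The target $\rho_f(t,\theta)=\rho_{f,0}(\theta-\omega t)$ has $n$ clusters, and $u_{\rm FF}$ is the input prescribed by [1, Theorem 1]. In this example, constants may also depend on $n$. The proof of the following result is in Appendix F.

**Theorem 2.** In this setting, the following hold for all sufficiently large $\beta$.

1) The design is accurate: $|\rho_{\rm FF}/\rho_f-1|\le C\beta^{-3/2}$ everywhere. In particular, $M/m=(1+o(1))e^{2\beta}$.

2) The optimal admissible feedback is exponentially slow in the worst case:
$$\tfrac12e^{2\beta}\le T_{\rm FB}(1/2)\le T_{\rm FF}(1/2)\le C\beta^{13}e^{2\beta}.$$

3) Let $u=0$ for $t<\beta^{13}$ and $u=u_{\rm FF}$ afterwards. Then, for every initial density,
$$\|\rho(t)-\rho_{\rm FF}(t)\|_1\le C\beta^{-3/2}\qquad\text{for all }t\ge C\beta^{13}.$$
♢

**Remark 3.** For $Z_w\equiv1$, the proof of [1, Theorem 4] gives $H(t)\le e^{-2D(m/M)^2t}H(0)$. The classical Holley–Stroock lemma replaces $(m/M)^2$ by $m/M$; see Appendix F. By 2), no choice of admissible feedback gives such a bound with $(m/M)^\alpha$ and $\alpha<1$. This remains so if polynomial losses in $1/D$ are allowed in both the rate and the prefactor. ♢

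## V. Conclusion

Under Assumption 1, feedback obeying the KL sign condition of [1] has an appreciable effect only during an initial interval of polynomial length, whatever its gain. Removing exponentially slow worst-case convergence therefore requires an input that at times works against the KL divergence. For the symmetric targets (10), one pause is enough. Our proof uses the scalar input and the nondegenerate noise in an essential way. The cases of several inputs and of $Z_w$ with zeros remain open.

## Appendix A: Proof of Lemma 1

We use a one-sided estimate of Oleinik and Li–Yau type; see [12]. After reversing time in (5), both equations have the form $g_t=Dg''+\alpha g'+\gamma g$, with $\int_I(\|\alpha\|_{C^2}+\|\gamma\|_{C^2})\,dt\le C$. For $\phi=\log g$ and $r=\phi''$,
$$r_t=Dr''+(2D\phi'+\alpha)r'+2Dr^2+2\alpha'r+\alpha''\phi'+\gamma''.$$

Let $Q=\max\{1,-\min_xr\}$. The periodic function $\phi'$ has a zero and its derivative is at least $-Q$, so $|\phi'|\le Q$. Evaluating at a minimum of $r$ gives
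$$\dot Q\le-2DQ^2+k(t)Q\quad\text{a.e. on }\{Q>1\},\qquad\int_Ik\,dt\le C.$$
Thus $\frac d{dt}Q^{-1}\ge2D-kQ^{-1}$ on this set. Integrate from the last time at which $Q=1$, or over all of $I$ if there is no such time. This yields $Q\le C/D$ at the endpoint, which proves the gradient bounds, including the one for $w'$.

Now let $B=\sup_{t,x}|w''|$, which is finite by periodicity. We have
$$(\partial_t-D\partial_x^2)w'=(2Dw'-b)w''-b'w'-b'',$$
and the right side is bounded by $C(B+1/D)$. The operator $\partial_xe^{\tau D\partial_x^2}$ has norm at most $(D\tau)^{-1/2}$ on $L^\infty$ and on $L^1$. Duhamel's formula over a time $\tau$ therefore gives
$$B\le\frac{C}{D\sqrt{D\tau}}+C\sqrt{\tau/D}\,(B+1/D).$$
Taking $\tau$ to be a small constant multiple of $D$ yields $B\le C/D^2$. ∎

## Appendix B: Proof of Proposition 1

*Step 1: Differential relations.* Let $S=Z'+Zw'$. By Lemma 1, $|S|+|S'|\le\Lambda$. Differentiating $J=\rho'-w'\rho$ and using $w_t=Dw''+Dw'^2-bw'-b'$, we obtain
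$$\partial_tJ=\mathcal L_vJ+(2Dw''-b'-vZ')J-vS'\rho.\tag{11}$$
The evolution generated by $\mathcal L_v$ contracts $L^1$, so
$$\dot a\le\Lambda a+\Lambda|v|(1+a).\tag{12}$$
When (11) is tested against $-Z$, the two terms $vZZ'J$ cancel. Hence
$$\dot y=-\kappa v-\int(DZ''+bZ'-b'Z+2Dw''Z)J,\tag{13}$$
where, by $(Z\rho)'=S\rho+ZJ$,
$$\kappa=-\int ZS'\rho=\int S^2\rho+\int SZJ.$$
The integral in (13) has absolute value at most $\Lambda a$.

*Step 2: Positivity of $\kappa$.* If $a\le1$, then $\|\rho\|_\infty\le1+\|\rho'\|_1\le\Lambda$. Since the zeros of $Z$ have finite order, the set $\{|Z|<\xi\}$ has length at most $C\xi^{1/k}$ for a fixed $k$. For a suitable $\xi=1/\Lambda$, it carries at most half the mass of $\rho$. Thus $\int|Z|\rho\ge1/\Lambda$.

Because $Z\rho$ vanishes somewhere,
$$\Big(\int S^2\rho\Big)^{1/2}\ge\|S\rho\|_1\ge\|(Z\rho)'\|_1-Ca\ge\|Z\rho\|_\infty-Ca\ge\frac1\Lambda-Ca.$$
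Hence there is $a_*$ of the form $1/\Lambda$ such that $\kappa\ge1/\Lambda$ whenever $a\le a_*$.

*Step 3: Use of the sign condition.* Almost everywhere on $\{a\le a_*\}$,
$$\frac d{dt}|y|+\kappa|v|\le\Lambda a.\tag{14}$$
Where $y\ne0$, this follows from (13) and $v\,{\rm sgn}\,y=|v|$. Almost everywhere on $\{y=0\}$, both $\dot y$ and $\frac d{dt}|y|$ vanish, and (14) again follows from (13).

Add a sufficiently large polynomial multiple of (14) to (12). For the resulting function $E=a+\Lambda|y|$ and some $\Lambda_0$, we get
$$a\le E\le\Lambda_0a,\qquad\dot E+|v|\le\Lambda_0E\quad\text{a.e. on }\{a\le a_*\}.$$

Put $\tau=1/\Lambda_0$. For $r\in[t,t']$, choose $r_0\in(r-\tau,r)$ with $a(r_0)\le A/\sqrt\tau$. By Gronwall's inequality,
$$E(r_1)+\int_{r_0}^{r_1}|v|\le e^2\Lambda_0^{3/2}A\qquad(r_0\le r_1\le r+\tau),$$
as long as $a\le a_*$. If $e^2\Lambda_0^{3/2}A<a_*$, continuity shows that this restriction is never violated. Covering $[t,t']$ by at most $\Lambda_0+1$ intervals $[r,r+\tau]$ proves (7).

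For $v\equiv0$, the same argument applies directly to (12), with no restriction on $a$. ∎

## Appendix C: Proof of Proposition 2

For $\lambda\in[0,1]$, let $\rho^\lambda$ be driven by $v$ before time $s$ and by $\lambda v$ afterwards. Lemma 1 gives $|(\log\rho^\lambda)'|\le\Lambda$ on $[s,t]$.

Fix a smooth $f>0$. Let $h$ solve (5) with input $\lambda v$ and terminal value $h(t)=f/\int f\rho^\lambda(t)$. Then $\int h\rho^\lambda=1$ throughout $[s,t]$, and Duhamel's formula gives
$$\partial_\lambda\log\int f\rho^\lambda(t)=\int_s^tv\,\zeta\,dr,\qquad\zeta=\int Zh'\rho^\lambda.\tag{15}$$
We claim that
$$\sum_j\ \sup_{[j,j+1]\cap[s,t]}\zeta^2\le\Lambda,\tag{16}$$
where the sum is over the unit intervals meeting $[s,t]$.

First, $|\zeta|=|\int h(Z\rho^\lambda)'|\le\Lambda$. This handles the at most three indices with $j+2>t-1/2$.

For the other indices, let $\mu=\int|h'|\rho^\lambda$, so that $|\zeta|\le C\mu$. We have
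$$\frac d{dr}\int\rho^\lambda h\log h=D\int\rho^\lambda\frac{h'^2}{h}\ge D\mu^2.$$
The quantity being differentiated is nonnegative by Jensen's inequality. At time $t-1/2$ it is at most $\Lambda$, by Lemma 1 and because $h=1$ somewhere. Therefore $\int_s^{t-1/2}\mu^2\,dr\le\Lambda$.

Differentiating (5) in space and using Kato's inequality gives $\dot\mu\ge-C(1+|v|)\mu$. Hence
$$\sup_{[j,j+1]\cap[s,t]}\mu^2\le C\int_{j+1}^{j+2}\mu^2\,dr,$$
and summation proves (16).

By the Cauchy–Schwarz inequality, (15) is bounded in absolute value by $\Lambda\|v\|_{s,t}$, uniformly in $f$ and $\lambda$. Integrate over $\lambda$ and let $f$ concentrate at a point. ∎

## Appendix D: Proof of Proposition 3

Let $\ell=\log(\sigma/p)$. Lemma 1 and (4) give
$$\|\ell(1)\|_\infty\le\Lambda,\qquad\int_1^\infty\!\!\int\sigma\ell'^2\,dx\,dt\le\Lambda.\tag{17}$$

*Step 1: The integral bound.* We use a two-particle functional, in the spirit of the interaction functionals for one-dimensional conservation laws [13]. With $c=b-D(\log\sigma)'$, the equations for $\sigma$ and $p$ give
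$$\sigma_t+(c\sigma)'=0,\qquad\ell_t+c\ell'=D\frac{(\sigma\ell')'}{\sigma}-D\ell'^2.$$
For $0<\eta\le1$, let $\psi(r)=\sqrt{r^2+\eta^2}$ and
$$G=\iint\psi(\ell(x)-\ell(z))\,\sigma(x)\sigma(z)\,dx\,dz.$$
By symmetry and integration by parts,
$$\dot G=-2D\iint(\psi''+\psi')(\ell(x)-\ell(z))\,\ell'(x)^2\sigma(x)\sigma(z)\,dx\,dz.$$
We have $G\ge0$, $G(1)\le\Lambda$, and $|\psi'|\le1$. By (17), the time integral over $[1,\infty)$ of the term containing $\psi''$ is thus at most $\Lambda$ in absolute value, uniformly in $\eta$.

If $\ell'(x)\ne0$, the substitution $z=x+\eta\xi$ and Fatou's lemma give
$$\liminf_{\eta\to0}\int\psi''(\ell(x)-\ell(z))\sigma(z)\,dz\ge\sigma(x)\int_{\mathbb R}\frac{d\xi}{(1+\ell'(x)^2\xi^2)^{3/2}}=\frac{2\sigma(x)}{|\ell'(x)|}.$$
A second application of Fatou's lemma yields
$$\int_1^\infty\!\!\int\sigma^2|\ell'|\,dx\,dt\le\Lambda.\tag{18}$$
By Jensen's inequality,
$$a_\sigma^{3/2}\le\int|\sigma\ell'|^{3/2}=\int(\sigma^2|\ell'|)^{1/2}(\sigma\ell'^2)^{1/2}.$$
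The first bound in (8) now follows from (17), (18), and the Cauchy–Schwarz inequality.

*Step 2: The pointwise bound.* We use periodicity to exclude late bursts of $a_\sigma$. The tool is the standard comparison of trace, rank, and Frobenius norm, as used in [14].

Fix $t\ge3$, and put $N=\lfloor t\rfloor-1$ and $t_0=t-N\in[1,2)$. Let $P$ be the free period map starting at $t_0$, and let $\sigma_j=\sigma(t_0+j)$. Define the linear functional
$$\Phi(g)=\int{\rm sgn}(J_\sigma(t))\,\big(g'-w'(t_0)g\big),$$
and put $h_j=\Phi(\sigma_j)$. Then $h_N=a_\sigma(t)$ and $|h_j|\le a_\sigma(t_0+j)$. The free case of Proposition 1 and (17) give $\sum_{j\ge1}h_j^2\le\Lambda$. Applying Lemma 1 to the positive and negative parts of $g$ gives
$$|\Phi(P^ig)|\le\Lambda\|g\|_1\qquad(i\ge1).$$

Let $\Pi$ average a function on each of $r$ equal arcs. Then $\|\sigma_j-\Pi\sigma_j\|_1\le\|\sigma_j'\|_1/r\le\Lambda/r$. Consider the $N\times N$ matrix
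$$B_{ij}=\Phi(P^i\Pi\sigma_j),\qquad1\le i\le N,\quad0\le j\le N-1.$$
It has rank at most $r$, and $|B_{ij}-h_{i+j}|\le\Lambda/r$. Its Frobenius norm therefore satisfies $\|B\|_F\le\Lambda(\sqrt N+N/r)$.

The sum of the entries with $i+j=N$ is the trace of a column permutation of $B$, so it is at most $\sqrt r\,\|B\|_F$. Thus
$$N\big(a_\sigma(t)-\Lambda/r\big)\le\Lambda\sqrt r\,(\sqrt N+N/r).$$
Choosing $r=\lceil\sqrt N\rceil$ proves the second bound in (8). The final assertion follows from $a_\sigma^2=a_\sigma^{1/2}a_\sigma^{3/2}$. ∎

## Appendix E: Proof of Theorem 1

*Step 1: A bound independent of the initial density.* Since $|w|\le\Lambda$ and $\|\rho\|_\infty\le1+\|w'\|_\infty+a$, we have $H\le\Lambda+a$. Therefore
$$\dot H\le-Da^2\le-D(H-\Lambda)_+^2\qquad(t>0).$$
This gives $H(1)\le\Lambda+1/D$, and hence
$$\int_1^\infty a^2\,dt\le\Lambda.\tag{19}$$

*Step 2: An interval on which $a$ is small.* Let $\delta\in(0,1)$, to be chosen below. By Proposition 3 and the free case of Proposition 1, there is an integer $L\le\Lambda\delta^{-16}$ with the following property. Every free probability solution started at an integer time $s_0$ satisfies
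$$\sum_{j\ge s_0+L}\ \sup_{[j,j+1]}a_\sigma^2\le\delta^2.\tag{20}$$

Divide $[1,\infty)$ into consecutive intervals of length $L+2$. By (19), one of the first $\Lambda\delta^{-2}$ of them has $\int a^2\,dt\le\delta^2$. Write it as $[s_0-2,s_1]$, where $s_1=s_0+L$. Then $3\le s_0\le\Lambda\delta^{-18}$. Set
$$\sigma=\rho^{[s_0]},\qquad X(t)=\Big(\int_{s_0-2}^ta^2\,dr\Big)^{1/2}.$$
Thus $X(s_1)\le\delta$.

*Step 3: Bootstrap.* By Propositions 1 and 2, there is $\Lambda_2$ such that $X(t)\le1/\Lambda_2$ implies
$$\|v\|_{s_0-1,t}\le\sqrt2\Lambda_1X(t)\le1,\qquad\rho\le2\sigma\ \text{ on }[s_0,t].\tag{21}$$
Assume that $\delta\le1/\Lambda_2$. At time $s_1$, Proposition 2 then gives
$$D_{\rm KL}(\rho\|\sigma)\le\|\rho/\sigma-1\|_\infty^2\le\Lambda\delta^2.\tag{22}$$

Let $t\ge s_1$ satisfy $X(t)\le1/\Lambda_2$. We have the identity
$$\rho\Big(\log\frac\rho\sigma\Big)'=J-\frac\rho\sigma J_\sigma.$$
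Together with (21), it gives $a\le\mathcal I(\rho\|\sigma)^{1/2}+2a_\sigma$ on $[s_1,t]$. Substituting it into (4) and using (2), we also get
$$\frac d{dt}D_{\rm KL}(\rho\|\sigma)+D\,\mathcal I(\rho\|\sigma)=-vy-v\int Z\frac\rho\sigma J_\sigma\le C|v|a_\sigma.$$
By (20) and (21), $\int_{s_1}^t|v|a_\sigma\,dr\le\Lambda\delta X(t)$. Integrating and using (22), we find
$$X(t)^2\le9\delta^2+2\int_{s_1}^t\mathcal I(\rho\|\sigma)\,dr\le\Lambda\delta^2+\Lambda\delta X(t).$$
Hence $X(t)\le\Lambda_3\delta$, where $\Lambda_3$ is independent of $t$ and $\delta$. If $\Lambda_3\delta<1/\Lambda_2$, the continuity of $X$ extends this bound to all $t\ge s_1$.

*Step 4: Conclusion.* Now (21) holds for all $t\ge s_0$. Proposition 2 gives
$$\big\|\log\big(\rho(t)/\rho^{[s]}(t)\big)\big\|_\infty\le\Lambda_4\delta\qquad(t\ge s\ge s_0).$$
Choose $\delta=\varepsilon/(2\Lambda_2\Lambda_3\Lambda_4)$. Then $s_0\le\Lambda\varepsilon^{-18}$, which proves the theorem. ∎

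## Appendix F: Proof of Theorem 2

We return to the original units and work in the frame rotating at speed $\omega$. Write $F=\rho_{f,0}$, and let $p$ denote $\rho_{\rm FF}$ in this frame. The equation under $u_{\rm FF}$ is
$$\partial_t\rho=\mathcal L\rho:=D\rho''-D\beta[(\phi'+\alpha)\rho]',\qquad\phi=\cos n\theta.\tag{23}$$
By (10), $\alpha(t,\theta)$ is smooth, $T_0$-periodic, independent of $\beta$, and of zero time average.

*Proof of 1).* Let $r$ be the constant multiple of $p/F$ with mean one on the $(t,\theta)$ torus. Write $r=\bar r+\tilde r$, where a bar denotes the time average. Equation (23) becomes
$$F\partial_tr=D[F(r'-\beta\alpha r)]'.\tag{24}$$
Since $F'/F=\beta\phi'$, this has the form
$$(\partial_t-D\partial_\theta^2)r=D[(f_1r)'+f_2r],\qquad\|f_1\|_{C^2}+\|f_2\|_{C^2}\le C\beta^2.$$
For a time frequency $j\ne0$ and any spatial frequency $k$,
$$\frac{D(1+|k|)}{|{\rm i}j\omega+Dk^2|}\le C\sqrt D.$$
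In the Sobolev space $H^2$ of the torus, it follows that $\|\tilde r\|_{H^2}\le C\sqrt D\beta^2\|r\|_{H^2}$.

Averaging (24) in time shows that $F(\bar r'-g)$ is constant, where $g=\beta\,\overline{\alpha\tilde r}$. Since $\int\bar r'=0$,
$$\bar r'=g-\nu\int g,\qquad\nu=\frac{1/F}{\int1/F}.$$
Here $\|\nu\|_\infty\le C\sqrt\beta$ and $|\nu'|\le C\beta\nu$. Hence $\|\bar r-1\|_{H^2}\le C\beta^{5/2}\|\tilde r\|_{H^2}$, and so
$$\|r-1\|_{H^2}\le C\sqrt D\beta^{9/2}\|r\|_{H^2}=C\beta^{-3/2}\|r\|_{H^2}.$$
For large $\beta$, absorption and the Sobolev embedding give $|r-1|\le C\beta^{-3/2}$. Both $p$ and $F$ have mass one, so 1) follows.

*Proof of 2).* Let $A=(-\pi/n,\pi/n)$, and start (23) from $p(0)$ conditioned on $A$. By the comparison principle and 1), $\rho\le CF$ at all times.

Choose a cutoff $0\le f\le1$ that equals one on $A$, is supported within distance $1/\beta$ of $A$, and satisfies $|f'|\le C\beta$ and $|f''|\le C\beta^2$. On the support of $f'$, we have $F\le C\sqrt\beta\,e^{-2\beta}$. Therefore
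$$\Big|\frac d{dt}\int f\rho\Big|\le CD\beta^{3/2}e^{-2\beta}.$$
For $t\le e^{2\beta}$, this gives $\int f\rho=1-o(1)$, whereas $\int fp=1/n+o(1)$. Thus $\|\rho-p\|_1\ge1-o(1)$ on this interval, and $T_{\rm FF}(3/4)\ge e^{2\beta}$. Corollary 1 with $\varepsilon=1/8$ gives the lower bound, since $t_\varepsilon$ is polynomial in $\beta$.

For the upper bound, we use two published facts. The uniform density on $\mathcal S^1$ satisfies $\mathcal I\ge2D_{\rm KL}$ as a reference density [15]. Multiplying a reference density by $e^{V}$ and renormalizing worsens this constant by a factor of at most $e^{\max V-\min V}$ [16].

Thus $\mathcal I(\rho\|p)\ge2(m/M)H$, and $\dot H\le-2D(m/M)H$ for every admissible feedback. Under zero feedback, Lemma 1 gives $H(T_0)\le\Lambda$. Pinsker's inequality now yields
$$T_{\rm FF}(1/2)\le T_0+\frac{M}{2Dm}\log(8\Lambda)\le C\beta^{13}e^{2\beta}.$$

*Proof of 3).* Until $t_1=\beta/D=\beta^{13}$, the density solves the heat equation. At time $t_1$ it is therefore within $Ce^{-\beta}$ of the uniform density in $L^1$. By $L^1$ contraction, we may assume that it is exactly uniform.

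Let $\bar\rho$ solve the averaged equation
$$\partial_t\bar\rho=\bar{\mathcal L}\bar\rho:=D\bar\rho''-D\beta(\phi'\bar\rho)'$$
from the uniform density at $t_1$. This solution remains $2\pi/n$-periodic in space. Since $F$ decreases with $|\theta|$ on $A$, every smooth $g$ satisfies
$$(g(\theta)-g(0))^2F(\theta)\le\frac\pi n\int_Ag'^2F\qquad(\theta\in A).$$
So $F$ satisfies a Poincaré inequality for $2\pi/n$-periodic functions, with a constant independent of $\beta$. Consequently,
$$\int(\bar\rho/F-1)^2F\le e^{2\beta-D(t-t_1)/C}.$$
Hence $\|\bar\rho(t_2)-F\|_1\le e^{-\beta}$ at a time $t_2\le C\beta/D$.

Next, let $N_k=\sup_{[t_1,t_2]}\|\partial_\theta^k\bar\rho\|_1$, so that $N_0=1$. Apply Duhamel's formula as in Appendix A over a time $\tau$, or from $t_1$ if less time has elapsed. For $1\le k\le3$,
$$N_k\le\frac{N_{k-1}}{\sqrt{D\tau}}+C\beta\sqrt{D\tau}\sum_{j\le k}N_j.$$
Taking $\tau$ to be a small constant multiple of $1/(D\beta^2)$ gives $N_k\le C\beta^k$.

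Finally, we compare $\rho$ with $\bar\rho$ by the usual averaging corrector. Put $\chi=\int_{t_1}^t\alpha\,dr$ and $\mathcal Kg=-D\beta(\chi g)'$. The function $\chi$ and its spatial derivatives are bounded, because $\alpha$ has zero time average. A direct calculation gives
$$(\partial_t-\mathcal L)(\bar\rho+\mathcal K\bar\rho)=(\mathcal K\bar{\mathcal L}-\mathcal L\mathcal K)\bar\rho.$$
The right side has $L^1$ norm at most $CD^2\beta^4$. Also, $\mathcal K=0$ at $t_1$, and $\|\mathcal K\bar\rho\|_1\le CD\beta^2$. By $L^1$ contraction,
$$\|\rho(t_2)-\bar\rho(t_2)\|_1\le CD\beta^5=C\beta^{-7}.$$
Together with 1), this gives $\|\rho(t_2)-p(t_2)\|_1\le C\beta^{-3/2}$. Both densities solve (23) afterwards, so their $L^1$ distance cannot increase. ∎
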